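# Limits of Regularization as a Substitute for the Implicit Bias of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training biases a homogeneous network towards a large adversarial margin, and Lyu & Zhu (2022) proposed building this bias into standard training. We ask whether that can be done by minimizing a data-independent regularizer under margin constraints on clean examples. For linear models it can be done exactly. For ReLU networks in dimension $d$ we prove two obstructions that hold for every regularizer, computable or not.

The first is unconditional and concerns two-layer networks of any width under $\ell_2$ perturbations. On some dataset, the regularized solution misses the optimal adversarial margin by any prescribed polynomial factor, even when measured at a polynomially smaller radius.

The second assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ and concerns models of any depth and of size polynomial in $d$, under $\ell_p$ perturbations with $2\le p\le\infty$. On a random task, global maximization of the exact adversarial margin over six-layer networks has vanishing robust test error. Once the sample is large compared with the model, any given regularizer yields robust test error close to one, at any fixed fraction of the radius. Adding FGSM, PGD or other efficiently checkable constraints does not help. If 3SAT needs circuits of size $2^{m^{\Omega(1)}}$, the radius lost is a factor $d^{\Omega(1/\log\log d)}$. For $\ell_2$, a suitable regularizer loses only $O(\sqrt d)$.

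## 1 Introduction

Small changes to an input can reverse the prediction of an accurate neural network (Szegedy et al., 2014). The usual defense, adversarial training (Madry et al., 2018), replaces each training example by its worst perturbation:

$$\min_W\ \frac1n\sum_{i=1}^n\max_{\|\delta\|_p\le\epsilon}\ell\big(y_if(x_i+\delta;W)\big).\tag{1}$$

Which minimizer does it prefer? For linear predictors it maximizes the margin on perturbed examples (Li et al., 2020; Tsilivis et al., 2024; Feng & Paudice, 2026). For homogeneous networks, under separability and regularity assumptions, Lyu & Zhu (2022) related its limit directions to KKT points of an adversarial margin problem. With an exact attack, that problem is

$$\min_W\ \|W\|^2\quad\text{s.t.}\quad \min_{\|\delta\|_p\le\epsilon}y_if(x_i+\delta;W)\ge1\ \ \text{for all }i.\tag{2}$$

They close by suggesting defenses in which standard training is made to have this bias. Such a defense would remove the inner maximization, which is the expensive part of (1).

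The known biases of standard training on homogeneous networks are described by problems of the form

$$\min_W\ R(W)\quad\text{s.t.}\quad y_if(x_i;W)\ge1\ \ \text{for all }i,\tag{3}$$

where $R$ does not depend on the data. Gradient descent gives the Euclidean norm (Lyu & Li, 2020), while Adam and Muon give other norms (Gronich & Vardi, 2026). The evidence on whether (3) can deliver robustness is mixed. A well-chosen norm makes linear classifiers maximally robust (Faghri et al., 2021). The Euclidean norm makes two-layer ReLU networks fragile on nearly orthogonal or clustered data (Vardi et al., 2022; Frei et al., 2023), but a different activation can help on such clusters (Min & Vidal, 2024). Without a size limit, Lipschitz regularization loses nothing, because any classifier can be replaced by its signed distance function (Béthune et al., 2022).

Existing impossibility results leave the general question open. Vardi & Shamir (2021) show that gradient flow with the square loss need not minimize any informative regularizer, but do not address robustness. Verifying a *given* network is hard (Katz et al., 2017; Weng et al., 2018), yet a regularizer could steer training towards networks that are easy to verify. Robust classifiers can be hard to find (Bubeck et al., 2019) or to evaluate (Degwekar et al., 2019). Here a small robust network exists, and the learner has unlimited time.

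### 1.1 Our contribution

We address two questions. *Can some regularizer make (3) as good as (2)? If not, does it help to accept a smaller radius, a deeper network, or an efficient attack in the constraints?*

**Theorem 1** (Informal). *For deep linear networks, one regularizer reproduces (2) exactly. For two-layer ReLU networks under $\ell_2$ perturbations, no regularizer approximates the adversarial margin within a polynomial factor. If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then no regularizer over polynomial-size models, combined with efficiently checkable constraints, guarantees a constant fraction of the robust radius attained by (2).*

The last statement rests on a task that a small network solves robustly, but on which no polynomial-size verifier can certify *any* classifier noticeably above chance (Corollary 1).

Our results compare optimization problems in the worst case. We do not claim that gradient flow solves (2) globally. Theorems 2 and 3 concern hard constraints, as in (3), and do not cover penalized soft losses. Corollary 1 holds however the classifier was trained.

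**Organization.** Section 2 defines the learning rules. Section 3 treats the positive results, two-layer networks and deep networks, in that order. Section 4 concludes, and the appendices contain the proofs.

## 2 Preliminaries

**Notations.** Inputs lie in $\mathbb R^d$, labels are $\pm1$, and $\sigma(t)=\max(t,0)$. An $L$-layer ReLU network is
$$f(x;W)=W_L\sigma(W_{L-1}\cdots\sigma(W_1(x,1))).$$
The appended constant is not perturbed. Carrying it through the layers provides biases while keeping $f$ homogeneous in $W$. We write $\|W\|$ for the Euclidean norm of all weights. The normalized adversarial margin on a dataset $S$ is
$$\Gamma_\epsilon(W;S)=\|W\|^{-L}\min_{(x,y)\in S}\ \min_{\|\delta\|_p\le\epsilon}yf(x+\delta;W).$$
When (2) is feasible, its solutions are the rescaled maximizers of $\Gamma_\epsilon$. The robust error of $g$ at radius $r$ is the probability that $yg(x+\delta)\le0$ for some $\|\delta\|_p\le r$. The letters $c,C$ denote positive constants that may change between occurrences.

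**Definition 1** (Regularized rule). *A rule consists of a class of models $g:\mathbb R^d\to\mathbb R$, a total order on the class, and a constraint $\chi_g(x,y)\in\{0,1\}$ such that $\chi_g(x,y)=1$ implies $yg(x)>0$. Its output on $S$ is the first model satisfying the constraint on every example. We assume that a first such model exists whenever any exists; otherwise there is no output. The rule is* standard *if $\chi_g(x,y)=\mathbf 1[yg(x)\ge1]$.*

Problem (3), with its minimum attained and a fixed way of breaking ties, is a standard rule. The order need not be continuous, convex or computable, and it may depend on $d$, $\epsilon$ and the sample size. We use only the following property.

**Lemma 1.** *If a rule outputs $g$ on $S$ and $\chi_g(x,y)=1$, then it outputs $g$ on $S\cup\{(x,y)\}$.*

*Proof.* The feasible set can only shrink, and it still contains $g$. ∎

**Definition 2** (Computable constraints). *A rule is $s$-computable if each $\chi_g$ is computed by a Boolean circuit of size at most $s$ on the integer inputs under consideration.*

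Our integer inputs will have entries of polynomial magnitude. Standard rules over ReLU networks of any depth, described by $d^{O(1)}$ bits, are then $d^{O(1)}$-computable. So are rules that also bound the input gradient, or require a margin after polynomially many finite-precision PGD steps.

Only Section 3.3 uses the following assumption.

**Assumption 1** (Hardness). *The function $K=K(m)$ takes positive integer values, and 3SAT on formulas of size $m$ has no circuit family of size $m^{O(\log 2K)}$.*

For constant $K$, this is $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

## 3 Main Results

### 3.1 What regularization can achieve

We begin with linear networks $W_L\cdots W_1x$. Let $q$ be the exponent dual to $p$.

**Proposition 1** (Deep linear networks). *Set $R(v)=\|v\|_2/(1-\epsilon\|v\|_q)$ if $\epsilon\|v\|_q<1$, and $R(v)=\infty$ otherwise. Whenever (2) is feasible, its end-to-end predictor has the same direction as the minimizer of $R(v)$ subject to $y_i\langle v,x_i\rangle\ge1$.*

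This is a data-independent form of the mixed-norm description of Li et al. (2020). For $p=2$, $R$ increases with $\|v\|_2$, in agreement with the coincidence of standard and adversarial limits found by Lyu & Zhu (2022).

For nonlinear networks, Gaussian smoothing (Cohen et al., 2019; Salman et al., 2019) gives a regularizer that keeps part of the radius.

**Proposition 2** (Losing a factor $\sqrt d$). *Let $p=2$, fix $L$ and $C$, and let $d^{-C}\le\epsilon\le d^C$. There is a standard rule over $(L+1)$-layer networks of $d^{O(1)}$ bits with the following property. Suppose that $S$ lies in the ball of radius $d^C$, and some $L$-layer network of width at most $d^C$ has $\Gamma_\epsilon\ge d^{-C}$ on $S$. Then the rule has an output $g$, and $g$ has constant sign within distance $\epsilon/(20\sqrt d)$ of every point of that ball where $|g|\ge1$.*

### 3.2 Two-layer ReLU networks

One hidden layer is enough to rule out any analogue of Proposition 1.

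**Theorem 2** (No regularizer approximates the adversarial margin). *There are absolute constants $c,C>0$ such that the following holds for all large even $d$. Let $p=2$, $\epsilon=(d/2)^{-1/6}$ and $1\le K\le d^{1/30}$, and put $\Lambda=(\log d)^2/\log(2K)$. For every standard rule over two-layer ReLU networks, of arbitrary widths and real weights, there is a dataset $S$ of at most $e^{C\Lambda}$ points in the ball of radius $2$ such that:*

1. *some two-layer network of width at most $d^C$ has $\Gamma_\epsilon\ge d^{-C}$ on $S$;*
2. *the rule has no output on $S$, or its output has $\Gamma_{\epsilon/K}\le e^{-c\Lambda}$.*

**Remark.** For $K=d^{o(1)}$, the loss in margin is superpolynomial. For $K=d^a$ with $a$ small, the dataset has polynomial size and the loss is $d^{\Omega(1/a)}$.

The labels record whether two halves of the input have norms on the same side of $1$. A network of moderate norm that fits them must have a steep sign change somewhere. Next to that sign change lies a confidently classified but fragile point, which the rule ignores by Lemma 1. The use of radial functions against two-layer networks goes back to Eldan & Shamir (2016).

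### 3.3 Networks of arbitrary depth

The analytic structure behind Theorem 2 disappears with more layers. We replace it by a reduction from label cover.

**Additional definitions.** An instance consists of a biregular bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. Its *value* is the largest fraction of edges $e=(v,w)$ on which a labeling satisfies $\pi_e(a_v)=b_w$. By duplicating labels, we assume that $k=|\Sigma_A|$ is a power of two. The *shape* of an instance lists the sizes of both sides and both alphabets, and the degrees.

Call an instance *satisfiable* if its value is $1$, and *far* if its value is at most $1/(3000K^2)$. Encode it by a binary matrix $T$, where $T_{(w,i,b),(v,a)}=1$ exactly when the $i$-th edge at $w$ ends at $v$ and maps $a$ to $b$.

Fix a shape and $p\in[2,\infty]$, and put
$$N=k|A|,\qquad \epsilon=KN^{1/p},\qquad M=\lceil3\epsilon\rceil.$$
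Let $H$ be block diagonal, with one $k\times k$ Hadamard matrix of signs for each $v\in A$. An example from the distribution $D_T$ is generated as follows.

1. Draw $y\in\{\pm1\}$ and $z\in\{0,1\}^{A\times\Sigma_A}$ uniformly and independently.
2. Independently for each $w\in B$, draw $r_w\in\{0,1\}^{\Sigma_B}$ uniformly subject to $(-1)^{\sum_b r_{w,b}}=y$.
3. Set $h_{w,i,b}=\big((Tz)_{w,i,b}+r_{w,b}\big)\bmod2$, and output $x=(MT,\,Mh,\,Hz)$ with label $y$.

The dimension $d$ depends only on the shape and is polynomial in the size of the instance. The parity encoding adapts the nearest-codeword reduction of Arora et al. (1997). What we need in addition is a shallow decoder that works on all far instances at once.

**Lemma 2** (Far instances have a small robust network). *Suppose the shape has a far instance. There is a six-layer ReLU network $f$ of width and norm $d^{O(1)}$ such that $yf(x+\delta)\ge1$ for every far $T$, every $(x,y)$ in the support of $D_T$, and every $\|\delta\|_p\le\epsilon$. Given any one satisfiable $T^*$, the network can be chosen to satisfy this also on the positive examples of $D_{T^*}$.*

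**Lemma 3** (Satisfiable instances have close classes). *If $T$ is satisfiable, the two class-conditional distributions of $D_T$ have a coupling $(u,u')$ with $\|u-u'\|_p=\epsilon/K$.*

**Lemma 4** (The two cases look alike). *Under Assumption 1 there is a sequence of shapes with $d\to\infty$, where $K=K(m)$, $m\to\infty$ and $K\le d\le m^{O(\log2K)}$. Each shape carries a mixture $D$ of distributions $D_T$ with $T$ far, and a mixture $D'$ with $T$ satisfiable. For every polynomial $s=s(d)$ and all large $d$ in the sequence, every circuit $\chi$ of size at most $s$ satisfies*
$$\Pr_D[\chi=1]\le\Pr_{D'}[\chi=1]+1/s.\tag{4}$$

Let $u$ be a random positive input from $D'$. The learning task is the distribution $P_u$ that draws from $D$ with probability $1/s$, and otherwise returns $(u,+1)$.

**Theorem 3** (No regularizer replaces the exact attack). *Fix $p\in[2,\infty]$ and suppose Assumption 1 holds. There is an absolute constant $C$ such that the following holds for every polynomial $s\ge d^C$ and all large $d$ in the sequence of Lemma 4. Draw $u$, and then any number $n\ge s^5$ of independent examples from $P_u$.*

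1. *A fixed six-layer architecture of width at most $d^C$ always contains a network with $\Gamma_\epsilon\ge d^{-C}$ on the support of $P_u$. With probability at least $1-1/s$, every solution of (2) in this architecture has robust error at most $1/s$ at radius $\epsilon$.*
2. *Take any $s$-computable rule chosen independently of $u$ and of the sample. With probability at least $1-5/s$, it has no output, or its output has robust error at least $1-1/s$ at radius $\epsilon/K$.*

*In particular, one can take:*

- *any constant $K$, if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$;*
- *$K\ge2^{(\log d)^{1-\eta}}$ for any fixed $\eta>0$, if $\mathsf{NP}$ has no quasi-polynomial-size circuits;*
- *$K\ge d^{c/\log\log d}$, if 3SAT has no circuits of size $2^{m^a}$ for some $a>0$.*

**Remark 1.** The rule may know $D$, and its class may contain the robust network of part 1. It fails in selecting that network. Since $s$ can be enlarged, a union bound extends part 2 to any polynomially long list of rules, so a search over that many hyperparameter settings does not help.

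**Remark 2.** The heavy atom in $P_u$ turns one ignored example into a large test error. The large sample prevents the model from meeting its constraints by memorization, so Theorem 3 does not address models that grow with $n$. Part 2 also applies to the FGSM and PGD margin problems of Lyu & Zhu (2022), when they are computed in finite precision and include the clean constraint.

**Robustness without a certificate.** A *verifier* for a classifier at radius $r$ is a randomized circuit that receives $(x,y)$. It has error $\theta$ if it accepts with probability at most $\theta$ whenever the classifier is not constantly $y$ on the closed $r$-ball around $x$.

**Corollary 1.** *In the setting of Theorem 3, a six-layer network of polynomial size has zero robust error on $D$ at radius $\epsilon$. Yet for every classifier, every verifier of size $s$ and error $\theta$ at radius $\epsilon/(2K)$ accepts an example from $D$ with probability at most $\frac12+\frac\theta2+\frac1s$.*

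A constant classifier already achieves $1/2$. The bound applies to polynomial-size Lipschitz certificates, convex relaxations and randomized smoothing, even when the classifier is designed for the verifier. Unlike hardness of verification, it cannot be avoided by changing the network.

## 4 Conclusion

For linear networks, the adversarial margin is equivalent to a regularizer. This equivalence fails, even approximately, for two-layer ReLU networks. Under a standard hardness assumption it fails for polynomial-size models of every depth. A guarantee for a defense of the form (3) must therefore use further structure in the data, give up radius, or use much larger models.

For $\ell_2$ perturbations and the strongest assumption in Theorem 3, the unavoidable loss in radius lies between $d^{c/\log\log d}$ and $O(\sqrt d)$. Closing this gap and treating penalized soft losses remain open.

## A Proofs of Section 3.1

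### A.1 Proof of Proposition 1

Among networks with end-to-end vector $w$, the least value of $\|W\|^2$ is $L\|w\|_2^{2/L}$. The AM–GM inequality gives the lower bound, and a balanced rank-one factorization attains it. Thus (2) minimizes $\|w\|_2$ subject to $y_i\langle w,x_i\rangle\ge1+\epsilon\|w\|_q$.

The map $v=w/(1+\epsilon\|w\|_q)$ is a direction-preserving bijection onto $\{\epsilon\|v\|_q<1\}$. It turns the constraints into $y_i\langle v,x_i\rangle\ge1$, and the objective into $R(v)$. ∎

### A.2 Proof of Proposition 2

Order the networks so that those with the stated sign property come first. It suffices to exhibit one that fits $S$.

Scale the given network $f$ to have adversarial margin $1$. Its weights and its Lipschitz constant are then $d^{O(1)}$. Let $\bar f$ be $f$ clipped to $[-1,1]$, put $\tau=\epsilon/(10\sqrt d)$, and define
$$F(x)=\mathbb E\,\bar f(x+\xi),\qquad \xi\sim N(0,\tau^2I).$$
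Gaussian integration by parts shows that $F$ is $1/\tau$-Lipschitz. Markov's inequality gives $\Pr[\|\xi\|_2>\epsilon]\le0.01$, so $yF(x)\ge0.98$ on $S$.

Apply Hoeffding's inequality on a net of mesh $d^{-O(1)}$. It shows that some average $\hat F$ of $O(d\log d)$ translates of $\bar f$, with shifts of polynomial size, is within $0.05$ of $F$ on the ball of radius $d^C+\epsilon$. This average is an $(L+1)$-layer network. Rounding its weights to polynomially many bits keeps the error below $0.1$.

The network $g=\hat F/0.8$ fits $S$. If $|g(x)|\ge1$, then $|F(x)|\ge0.7$. Within distance $\tau/2$ of $x$, the function $F$ keeps its sign and has magnitude at least $0.2$, so $g$ keeps its sign too. ∎

## B Proof of Section 3.2

Write $d=2k$, and set
$$r=\frac\epsilon K,\qquad \rho=\sqrt\epsilon,\qquad J=\left\lfloor\frac{\log(1/\rho)}{2\log(700K)}\right\rfloor,\qquad Q=\rho^{-J/2}.$$
For large $d$ we have
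$$J\ge1,\qquad \log Q=\Theta(\Lambda),\qquad (700K)^J\le\rho^{-1/2},\qquad kr^2\ge k^{1/3}.\tag{5}$$
For $g(x)=\sum_ja_j\sigma(\langle w_j,x\rangle+b_j)$, put $\|g\|=\sum_j|a_j|\,\|(w_j,b_j)\|_2$. This is at most $\|W\|^2/2$.

### B.1 The dataset

Let $\mu_{\alpha,\beta}$ be the law of
$$x=(x',x'')=\big((1+\alpha)\xi',(1+\beta)\xi''\big),$$
where $\xi',\xi''\sim N(0,I_k/k)$ are independent. Put $\beta_j=\frac\rho2(1+j/J)$ for $0\le j\le J$. The *design points* are the $2J+4$ pairs
$$(\pm2\epsilon,\beta_j)\quad\text{and}\quad(2\epsilon,\pm2\epsilon).$$
At each one, draw $n_0=\lceil Q^2d\rceil$ inputs and label them $\operatorname{sign}(\alpha\beta)$. With probability $1-o(1)$, the resulting set $S_0$ has two properties.

**(i)** Every underlying $\xi'$ and $\xi''$ has norm within $\epsilon/4$ of $1$.

**(ii)** Every $g$ with $\|g\|\le Q$ and $yg(x)\ge1$ on $S_0$ satisfies $\mathbb E\,\sigma(1-yg(x))\le0.1$ at each design point.

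Property (i) fails with probability at most $4|S_0|e^{-ck\epsilon^2}$. For (ii), symmetrization and contraction bound the expected supremum of population minus empirical hinge loss by $CQ/\sqrt{n_0}$ at each design point. The supremum is nonnegative, since the class contains $0$. By Markov's inequality, (ii) fails with probability $O(J/\sqrt d)$. Fix an $S_0$ with both properties.

Define
$$\Omega=\{u:\ 1\le\|u\|_2\le2,\ \ |\langle u,x\rangle|\le1/4\text{ for every input }x\text{ of }S_0\}.$$
Gaussian tail bounds give $\mu_{\alpha,\beta}(\Omega)\ge1-e^{-ck}$ whenever $|\alpha|,|\beta|\le\rho$.

**Lemma 5.** *For every $u\in\Omega$ and either label $y_u$, some two-layer network of width $d^{O(1)}$ has $\Gamma_\epsilon\ge d^{-O(1)}$ on $S_0\cup\{(u,y_u)\}$.*

*Proof.* By (i), the polynomial $\phi(x)=(\|x'\|_2^2-1)(\|x''\|_2^2-1)$ satisfies $y\phi\ge\epsilon^2/4$ on the $\epsilon$-balls around $S_0$. The identity
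$$12a^2b^2=(a+b)^4+(a-b)^4-2a^4-2b^4$$
writes $\phi$ as a sum of $O(d^2)$ powers of linear forms, with degrees at most four and bounded coefficients. Interpolate each power by a piecewise linear function and rescale. This gives a network $f$ of polynomial width and norm with $yf\ge1$ on those balls.

The neuron $\sigma(\langle u,x\rangle-1/2)$ vanishes on the same balls and is at least $1/4$ on the $\epsilon$-ball around $u$. Add it to $f$ with a polynomially large coefficient of sign $y_u$. ∎

### B.2 A confident but fragile point

**Lemma 6.** *Suppose $\|g\|\le Q$ and $yg(x)\ge1$ on $S_0$. Then there are $u\in\Omega$ and $u'$ with $|g(u)|\ge1$, $\|u-u'\|_2\le r$ and $g(u)g(u')\le0$.*

*Proof.* Suppose not, and put $G(\alpha,\beta)=\mathbb E_{\mu_{\alpha,\beta}}g$.

*Step 1: $G$ is close to a polynomial.* A neuron with $w=(w',w'')\ne0$ has expectation
$$\int\sigma(b+t)\frac{e^{-t^2/(2\nu)}}{\sqrt{2\pi\nu}}\,dt,\qquad \nu=\frac{(1+\alpha)^2\|w'\|_2^2+(1+\beta)^2\|w''\|_2^2}{k}.$$
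For complex $|\alpha|,|\beta|\le1/4$, we have $\nu\ne0$ and $|\arg\nu|<\pi/3$. Hence $\operatorname{Re}(1/\nu)\ge1/(2|\nu|)$. The integral is therefore holomorphic there and bounded by $C\|(w,b)\|_2$. Neurons with $w=0$ contribute constants.

So $G$ extends holomorphically to this bidisc, with $|G|\le CQ$. By Cauchy's estimate on complex lines through $0$, each homogeneous part of its Taylor series obeys the same bound. Its Taylor polynomial $P$ of total degree $J$ thus satisfies
$$|G-P|\le CQ(4\rho)^{J+1}=o(1)\qquad\text{for }|\alpha|,|\beta|\le\rho.\tag{6}$$

*Step 2: $G$ is small on short intervals.* Fix $j$. The function $\alpha\mapsto\mu_{\alpha,\beta_j}\{g\le0\}$ is continuous. By (ii), it is at least $0.9$ at $-2\epsilon$ and at most $0.1$ at $2\epsilon$. It therefore equals $1/2$ at some $\alpha_j$ in between.

Both $\{g\le0\}$ and $\{g\ge0\}$ then have $\mu_{\alpha_j,\beta_j}$-measure at least $1/2$. By Gaussian isoperimetry, a sample from this measure lies within $r/2$ of both sets with probability at least $1-2e^{-kr^2/16}$.

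Now let $|\alpha-\alpha_j|\le r/4$, and couple the two measures by using the same $\xi',\xi''$. The sample moves by at most $r/2$ when $\|\xi'\|_2\le2$. So, except with probability $e^{-ck^{1/3}}$, a sample $x$ from $\mu_{\alpha,\beta_j}$ lies in $\Omega$ and within $r$ of both sets. Our supposition forces $|g(x)|<1$ for such $x$. Since $\mathbb E g^2\le CQ^2$ and $\log Q=O(\log^2d)$, the Cauchy–Schwarz inequality gives
$$|G(\alpha,\beta_j)|\le2\qquad\text{for }|\alpha-\alpha_j|\le r/4.\tag{7}$$

*Step 3: extrapolation.* By (6) and (7), $|P(\cdot,\beta_j)|\le3$ on an interval of half-length $r/4$. The point $2\epsilon$ lies within $16K$ half-lengths of its center. Chebyshev's bound on the growth of polynomials gives
$$|P(2\epsilon,\beta_j)|\le3(32K)^J.$$
The nodes $\beta_j$ have spacing $\rho/(2J)$. For complex $|\beta|\le\rho$, the absolute values of their Lagrange basis polynomials sum to at most
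$$(4J)^J\sum_{j=0}^J\frac1{j!\,(J-j)!}=\frac{(8J)^J}{J!}\le(8e)^J.$$
Thus $|P(2\epsilon,\beta)|\le3(700K)^J\le3\rho^{-1/2}$ on that disc, by (5). Cauchy's estimate for the derivative yields
$$|P(2\epsilon,2\epsilon)-P(2\epsilon,-2\epsilon)|\le4\epsilon\cdot\frac2\rho\cdot3\rho^{-1/2}=24\sqrt\rho=o(1).$$
But (ii) gives $G(2\epsilon,2\epsilon)\ge0.9$ and $G(2\epsilon,-2\epsilon)\le-0.9$. This contradicts (6). ∎

### B.3 Proof of Theorem 2

If the rule has no output on $S_0$, take $S=S_0$. Otherwise let $W$ be its output, let $\lambda=\min_{S_0}yf(x;W)\ge1$, and put $g=f(\cdot;W)/\lambda$.

If $\|g\|>Q$, again take $S=S_0$. Then
$$\Gamma_r(W;S)\le\lambda/\|W\|^2\le1/(2Q).$$

If $\|g\|\le Q$, take $u$ from Lemma 6 and let $S=S_0\cup\{(u,\operatorname{sign}g(u))\}$. Since $|f(u;W)|\ge1$, Lemma 1 shows that the output is still $W$. Now $\Gamma_r(W;S)\le0$.

In every case Lemma 5 gives part 1, and (5) gives part 2 and the bound on $|S|$. ∎

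## C Proofs of Section 3.3

Every instance has value at least $1/|\Sigma_B|$, as a random labeling of $B$ shows. A shape with a far instance therefore has $3000K^2\le|\Sigma_B|\le d$. In particular, $\epsilon$ and all input entries are $d^{O(1)}$.

### C.1 Proof of Lemma 2

We use two piecewise linear functions. The first is
$$\operatorname{cl}(t)=\sigma(3t-1)-\sigma(3t-2).$$
It takes values in $[0,1]$ and recovers a bit from any value within $1/3$ of it. The second, $\operatorname{par}(t)$, is the distance from $t$ to the nearest even integer. On $[0,d]$ it is a combination of at most $d$ ReLUs with coefficients $1$ and $\pm2$.

The network has five hidden layers.

1. Divide the first two input blocks by $M$, apply $H^{-1}$ to the third, and apply $\operatorname{cl}$ entrywise. Since $M\ge3\epsilon$, this recovers $T$ and $h$ exactly. It also gives an estimate $\tilde z\in[0,1]^N$ of $z$.
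2. Carry $h$ forward, and form the products in $T\tilde z$. For a bit $t$ and $\zeta\in[0,1]$, use $t\zeta=\sigma(t+\zeta-1)$.
3. Compute $q_{w,i,b}=\operatorname{par}\big(h_{w,i,b}+(T\tilde z)_{w,i,b}\big)$.
4. Compute $\tilde r_{w,b}=\operatorname{cl}(\operatorname{avg}_iq_{w,i,b})$.
5. Compute $t_w=\operatorname{par}(\sum_b\tilde r_{w,b})$.

The output is $f=3\operatorname{avg}_w(1-2t_w)\in[-3,3]$. The width and weights are polynomial in $d$ and do not depend on $T$.

Let $\delta'$ be the part of $\delta$ in the third block. As $p\ge2$, we have $\|\delta'\|_2\le N^{1/2-1/p}\epsilon=K\sqrt N$. Since $H^\top H=kI$,
$$\|H^{-1}\delta'\|_2^2\le K^2|A|.$$
Let $L_v=\{a:\tilde z_{v,a}\ne z_{v,a}\}$. Each such error requires a coordinate of $H^{-1}\delta'$ of magnitude above $1/3$. Hence
$$\operatorname{avg}_v|L_v|\le9K^2.\tag{8}$$

If the $i$-th edge at $w$ is $e=(v,w)$ and $b\notin\pi_e(L_v)$, then $q_{w,i,b}=r_{w,b}$. Call $w$ *bad* if some label $b_w$ lies in $\pi_e(L_v)$ for more than a third of its edges. If $w$ is not bad, then $\tilde r_w=r_w$, and so $1-2t_w=y$.

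Suppose at least a third of $B$ is bad. By regularity on $B$, at least $1/9$ of all edges have $w$ bad and $b_w\in\pi_e(L_v)$. By (8) and regularity on $A$, at most $1/18$ of all edges have $|L_v|>162K^2$. Give each bad $w$ the label $b_w$, and give each $v$ with $L_v\ne\emptyset$ a uniform label from $L_v$. The expected fraction of satisfied edges is at least
$$\frac1{18}\cdot\frac1{162K^2}>\frac1{3000K^2}.$$
This is impossible for a far instance. So fewer than a third of the vertices in $B$ are bad, and $yf\ge3(\frac23-\frac13)=1$.

For the last claim, add $4\sigma(1-\|T-T^*\|_1)$ to the output, with the entrywise $\ell_1$ norm. The argument is affine in the recovered bits of $T$, so this takes one extra neuron in each of layers 2–5. The new term vanishes on perturbed examples of far instances. It equals $4$ on perturbed examples of $T^*$, where the output becomes at least $1$. ∎

### C.2 Proof of Lemma 3

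Take a labeling $(a_v),(b_w)$ that satisfies every edge. Flip $z_{v,a_v}$ for each $v$, and flip $r_{w,b_w}$ for each $w$. This reverses every parity $\sum_br_{w,b}$. It is therefore a bijection between the uniformly distributed choices for $y=+1$ and those for $y=-1$.

The parity of $(Tz)_{w,i,b}$ changes exactly when $b=b_w$, so $h$ is unchanged. Each block of $Hz$ changes by plus or minus a column of a Hadamard matrix. The input thus changes by $\pm1$ in exactly $N$ coordinates, a distance of $N^{1/p}=\epsilon/K$. ∎

### C.3 Proof of Lemma 4

We use the PCP theorem with parallel repetition, in the following standard form.

**Theorem 4** (Arora et al., 1998; Raz, 1998; regularity as in Feige, 1998). *Given a 3CNF formula of size $m$ and an integer $t\ge1$, one can construct a biregular label cover instance in time $m^{O(t)}$. Its value is $1$ if the formula is satisfiable, and at most $2^{-t}$ otherwise.*

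Take $t=\lceil\log_2(3000K^2)\rceil$. Formulas of size $m$ produce at most $m^{O(t)}$ shapes, each with $d\le m^{O(t)}$.

Fix $j$. Suppose that, for all large $m$, each of these shapes had a circuit of size $d^j$ separating its satisfiable instances from its far ones. Combining these circuits with the reduction would decide 3SAT in size $m^{O(t)}$, contrary to Assumption 1.

We can therefore choose a sequence of shapes, with $m\to\infty$, whose $j$-th member has no separating circuit of size $d^j$. Each has instances of both kinds, since otherwise a constant would separate them, and so $K\le d$. Also $d\to\infty$, because any function of at most $d$ bits has circuits of size $O(2^d)$.

We pass to distributions by Yao's (1977) minimax argument. Fix a shape and an integer $s_*$. For a circuit $\chi$ of size at most $s_*$, write $a_\chi(T)=\Pr_{D_T}[\chi=1]$. Consider the finite zero-sum game in which one player picks $\chi$, the other picks a far $T_0$ and a satisfiable $T_1$, and the first player receives $a_\chi(T_0)-a_\chi(T_1)$.

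Suppose its value exceeds $1/s_*$. Then some random circuit has acceptance probabilities $a(T)$ satisfying $a(T_0)>a(T_1)+1/s_*$ for all such pairs. Given $T$, a circuit of size $d^{O(1)}$ samples from $D_T$. Estimate $a(T)$ using $O(ds_*^2)$ independent circuits and samples. By Hoeffding's inequality and a union bound over at most $2^d$ instances, some fixed choice of the randomness gives error below $1/(2s_*)$ for every $T$. Thresholding the estimate separates the two kinds of instance with a circuit of size at most $(ds_*)^{C_0}$, for an absolute constant $C_0$.

For the $j$-th shape, with $j$ large, take $s_*=\lfloor d^{j/C_0-1}\rfloor$. Such a circuit does not exist, so the game has value at most $1/s_*$. The two marginals of an optimal strategy of the second player define $D$ and $D'$. They satisfy (4) for every $s\le s_*$, and $s_*$ eventually exceeds any polynomial in $d$. ∎

### C.4 Proof of Theorem 3

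*Part 1.* Apply Lemma 2 with $T^*$ equal to the instance encoded in $u$. This gives the margin bound, and shows that every solution of (2) has $\|W\|\le d^{O(1)}$.

On this parameter ball, the output at any perturbed input is $d^{O(1)}$-Lipschitz in $W$. So there is a fixed set of $\exp(d^{O(1)})$ networks that approximates every network in the ball within $1/4$ on all these inputs. For $C$ large enough, its size is at most $e^s$.

The approximant of a solution has unnormalized adversarial margin at least $3/4$ on every sampled example. Consider the members of the fixed set whose margin is below $3/4$ with $P_u$-probability more than $1/s$. The probability that any of them has margin at least $3/4$ on the whole sample is at most
$$e^s(1-1/s)^n\le1/s.$$
Outside this event, every solution has adversarial margin at least $1/2$ on a set of $P_u$-measure at least $1-1/s$.

*Part 2.* Let $S_0$ consist of the sampled examples that came from $D$. It is independent of $u$. If no model satisfies the constraints on $S_0$, the rule has no output on the full sample. Otherwise let $g$ be the first such model in the rule's order.

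There are at most $2^{s^2}$ circuits of size at most $s$ on our inputs. A circuit that rejects more than $1/s$ of $D$ accepts all of $S_0$ with probability at most $(1-s^{-2})^n\le e^{-s^3}$. Hence, except with probability $1/s$,
$$\Pr_D[\chi_g=1]\ge1-1/s.$$
By (4), $\chi_g$ then rejects at most $2/s$ of $D'$.

Let $u'$ be the partner of $u$ from Lemma 3. The distribution $D'$ is the equal mixture of the laws of $(u,+1)$ and $(u',-1)$, and the pair $(u,u')$ is independent of $g$. Therefore
$$\Pr[\chi_g(u,+1)=0]+\Pr[\chi_g(u',-1)=0]\le4/s.$$

Outside events of total probability $5/s$, both examples satisfy the constraint. By Lemma 1, adding the copies of $(u,+1)$ leaves the output equal to $g$. Also $\chi_g(u',-1)=1$ implies $g(u')<0$, while $\|u-u'\|_p=\epsilon/K$. So $g$ makes a robust error at $u$, which has mass $1-1/s$.

*The choices of $K$.* The constant case is immediate. For the others, Lemma 4 gives
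$$\log d\le C\log(2K)\log m.$$
If $\mathsf{NP}$ has no quasi-polynomial-size circuits, take $\log_2K=\lceil(\log m)^b\rceil$. Then $\log K\ge c(\log d)^{b/(b+1)}$, and we choose $b$ large.

If 3SAT has no circuits of size $2^{m^a}$, take $\log_2K=\lceil m^{a/2}\rceil$. Since $K\le d$, we have $\log m=O(\log\log d)$. It follows that $\log K\ge c\log d/\log\log d$. ∎

### C.5 Proof of Corollary 1

The robust network is given by Lemma 2. For a coupled pair $(u,u')$, the closed balls of radius $\epsilon/(2K)$ around $u$ and $u'$ share the midpoint. No classifier is constantly $+1$ on the first ball and constantly $-1$ on the second.

The verifier therefore accepts at least one of $(u,+1)$ and $(u',-1)$ with probability at most $\theta$. Its acceptance probability on $D'$ is at most $(1+\theta)/2$. Averaging (4) over its random bits completes the proof. ∎
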